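# Minimax Learning Rates for Control with Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax rates of finite-horizon reinforcement learning when the only assumption on the dynamics is that their conditional mean embedding is bounded. We treat Sobolev and Gaussian kernels on the $d$-dimensional torus, well-specified and misspecified embeddings, and both online regret and uniform planning from a simulator. No closure or realizability condition is imposed on value functions. Embeddings can be learned at rates governed by the eigendecay of the kernel, but we show that policies cannot. For the Gaussian kernel, conditional expectations are learned at rate $n^{-1/2}$, whereas the minimax regret is $n^{1-1/\max\{2,d\}}$. All the optimal rates are attained by a multilevel form of value iteration.

## 1 INTRODUCTION

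Conditional mean embeddings (CMEs) represent a transition law by its action on a reproducing kernel Hilbert space (RKHS) (Song et al., 2009). Their appeal in reinforcement learning (RL) is that dynamic programming needs only conditional expectations, so one may hope to avoid density estimation and its poor dependence on dimension (Grünewälder et al., 2012). Estimation theory supports this hope. Building on Fischer and Steinwart (2020), Talwai et al. (2022) showed that it suffices for conditioning to map the output RKHS boundedly into an interpolation space of the input RKHS. Their exponents involve the order of that space and the spectral properties of the kernel, but not the dimension. Li et al. (2022) obtained optimal rates under a Hilbert–Schmidt version of this condition. Talwai et al. name RL on continuous state spaces as an intended application.

The obstacle to this application is that a Bellman update also takes a maximum over actions, and a maximum of smooth functions has kinks. Grünewälder et al. (2012) prove consistency through a bound containing the error of approximating the optimal value function in the RKHS. Later guarantees remove the obstacle by assumption. Chowdhury and Oliveira (2022) obtain regret $\tilde O(\sqrt n)$ for the Gaussian kernel under *optimistic closure*, which places all optimistic value functions in an RKHS ball. When closure holds only approximately, their bound has a linear term. Maran et al. (2024) assume that the Bellman optimality operator, maximum included, preserves a Hölder space. Hu and Simchi-Levi (2026) determine the minimax regret when the transition density lies in a Sobolev ball, in which case conditioning maps every bounded function into the RKHS. These results leave open what a bounded CME is worth by itself.

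In this paper we answer that question for a fixed horizon and finitely many actions. The minimax exponent is the smaller of two numbers. One is the exponent of one-step prediction. The other is caused by the maximum and depends explicitly on the dimension. Long and Han (2021) found a curse of dimensionality for unknown rewards in a high-dimensional RKHS. Ours occurs with known rewards and Gaussian eigendecay. To our knowledge, these are the first matching bounds for control under the CME assumption alone.

The upper bounds rest on finding a class of functions that survives both conditioning and maximization. We obtain it by interpolating the RKHS with $L^\infty$ in place of $L^2$. We then split each value function into layers and regress each layer with its own regularization, an idea introduced for operator learning by Jin et al. (2023). Stability under the maximum is derived from a version of the truncation theorem for Besov spaces (Bourdaud and Meyer, 1991; Oswald, 1992). Our exploration rule adapts the inverse-gap analysis of Simchi-Levi and Xu (2022) to whole trajectories. The lower bounds use pairs of distributions that the kernel can hardly distinguish but a kink can, in the spirit of the moment matching of Lepski et al. (1999).

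## 2 MODEL AND PRELIMINARIES

### 2.1 Problem Statement

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, there are $A\ge2$ actions, and the horizon is $H\ge2$. At step $h$, action $a$ in state $x$ earns a known reward $r_h(x,a)$. If $h<H$, the next state is drawn from an unknown Markov kernel $P_{h,a}(x,\cdot)$. We write $P_{h,a}f(x)=\int f(y)P_{h,a}(x,dy)$. The optimal values satisfy $Q_H^*=r_H$ and
$$V_h^*=\max_aQ_h^*(\cdot,a),\qquad Q_h^*(\cdot,a)=r_h(\cdot,a)+P_{h,a}V^*_{h+1}.$$
Policies may be randomized and history-dependent, and $V_1^\pi(x)$ is the expected return of $\pi$ from $x$. We consider two protocols.

* **Online.** The learner plays $n$ episodes. Their initial states are drawn independently from an arbitrary unknown law $\nu$. With $\mathrm{Reg}(\pi)=\int(V_1^*-V_1^\pi)\,d\nu$, the loss is the sum of $\mathrm{Reg}$ over the $n$ policies played.
* **Simulator.** The learner makes $n$ adaptive queries $(h,x,a)$, each returning a draw from $P_{h,a}(x,\cdot)$, and outputs a policy $\hat\pi$. The loss is $\|V_1^*-V_1^{\hat\pi}\|_\infty$.

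Let $\mathcal R_n$ and $\mathcal E_n$ be the respective minimax expected losses over the models satisfying the assumptions of Section 2.4.

*Remark (Proofs).* Proofs are given in the appendices.

*Remark (Notation).* Constants $c,C>0$ depend only on $d,A,H$, the kernel, and the parameters $\beta,B,\theta$ below. We write $a\lesssim b$ for $a\le Cb$. For a dyadic index $l$ (likewise $i,j,m$), $a_l\lessapprox b_l$ means $a_l\le C(1+l)^Cb_l$. For the sample size, $a_n\lessapprox b_n$ means $a_n\le C\log^C(en)\,b_n$. When a hypothesis on a function uses $\lessapprox$, the constant in the conclusion depends on that function only through the constant in the hypothesis. The norm $\|\cdot\|_q$ refers to Lebesgue measure. Minimizers are selected measurably.

### 2.2 Mathematical Preliminaries

Let $k(x,y)=\sum_{\xi\in\mathbb Z^d}\mu_\xi e^{2\pi i\xi\cdot(x-y)}$ be one of the following kernels.

* **Sobolev** (periodic Matérn): $\mu_\xi=(1+|\xi|^2)^{-s}$ with $s>d/2$. The $i$th eigenvalue is of order $i^{-1/p}$, where $p=d/(2s)$.
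* **Gaussian** (periodized): $\mu_\xi=e^{-\omega|\xi|^2}$ with $\omega>0$. We set $p=0$.

For $\beta>p$, the interpolation space $\mathcal H^\beta$ is the RKHS of continuous real functions with norm $\|f\|^2_{\mathcal H^\beta}=\sum_\xi\mu_\xi^{-\beta}|\hat f(\xi)|^2$. Its kernel $k^\beta$ has eigenvalues $\mu_\xi^\beta$, and $\mathcal H=\mathcal H^1$ is the RKHS of $k$.

A trigonometric polynomial has *degree $N$* if its frequencies satisfy $|\xi|_\infty\le N$. Let $\Pi_N$ be Fourier truncation to degree $N\geq1$, and put
$$T_\beta(N)=\Big(\sum_{|\xi|_\infty>N}\mu_\xi^\beta\Big)^{1/2},\qquad W_\beta(N)=\max_{|\xi|_\infty\le N}\mu_\xi^{-\beta/2}.$$
By Cauchy–Schwarz and Parseval,
$$\|f-\Pi_Nf\|_\infty\le T_\beta(N)\|f\|_{\mathcal H^\beta},\qquad\|\Pi_Nf\|_{\mathcal H^\beta}\le W_\beta(N)\|f\|_2.\tag{1}$$
In the Sobolev case, $T_\beta(N)\lesssim N^{d/2-\beta s}$ and $W_\beta(N)\lesssim N^{\beta s}$. In the Gaussian case, $T_\beta(N)\lesssim e^{-\beta\omega N^2/4}$ and $W_\beta(N)=e^{\beta\omega dN^2/2}$.

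Let $S_j$, $j\ge0$, be the tensor product de la Vallée Poussin operator of order $2^j$. It fixes polynomials of degree $2^j$, takes values of degree $2^{j+1}$, has Fourier multiplier in $[0,1]$, and has norm at most $3^d$ on every $L^q$. Set $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. For continuous $V$, the series $\sum_j\Delta_jV$ converges uniformly to $V$.

### 2.3 Value Functions on Interpolation Spaces

Every Markov kernel is a contraction in the uniform norm, whatever the distribution of the data. We therefore measure a value function by the cost of approximating it uniformly from $\mathcal H$. Set $t_l=2^{-l}$ in the Sobolev case and $t_l=2^{-l}/W_1(2^{l+1})$ in the Gaussian case.

**Definition 2.1.** For continuous $V$ and $l\ge0$, let
$$K_l(V)=\min_{f\in\mathcal H}\big\{\|V-f\|_\infty+t_l\|f\|_{\mathcal H}\big\}.$$
For $\theta\in(0,1]$, we call $V$ *$\theta$-regular* if $K_l(V)\lessapprox2^{-\theta l}$. Let $F_l$ be a minimizer and $F_{-1}=0$. The *layers* of $V$ are $f_l=F_l-F_{l-1}$.

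This is Peetre's $K$-functional. Minimizers exist because balls of $\mathcal H$ are compact in the uniform norm. Each $K_l$ is a norm, and the unit ball of $\mathcal H$ is $\theta$-regular for every $\theta$. If $V$ is $\theta$-regular, then $\|V\|_\infty\lesssim1$ and
$$\|V-F_l\|_\infty+\|f_l\|_\infty+t_l\|f_l\|_{\mathcal H}\lessapprox2^{-\theta l}.\tag{2}$$
In the Gaussian case we only use $\theta=1$.

**Lemma 1.** *Let $(q,\sigma)=(2/\theta,\theta s)$ in the Sobolev case and $(q,\sigma)=(\infty,1)$ in the Gaussian case. A continuous $V$ is $\theta$-regular if and only if $\|\Delta_jV\|_q\lessapprox2^{-\sigma j}$.*

In the Sobolev case, define
$$\theta_0=\min\Big\{1,\frac2{2s-1}\Big\}=\frac{2p}{\max\{2p,\,d-p\}},\qquad\kappa=\min\Big\{1,\frac{\beta-p}{1-p}\Big\}.$$
In the Gaussian case, set $\theta_0=\kappa=1$.

**Lemma 2.** *If $\theta\le\theta_0$ and $U,V$ are $\theta$-regular, then so is $\max\{U,V\}$.*

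Thus the first maximum may lower the regularity to $\theta_0$, but later maxima cost only logarithms.

### 2.4 Assumptions

Fix $\beta>p$ and $B>1$, both known to the learner.

**Assumption 1.** For all $h<H$, all $a$ and all $f\in\mathcal H$, we have $P_{h,a}f\in\mathcal H^\beta$ and $\|P_{h,a}f\|_{\mathcal H^\beta}\le B\|f\|_{\mathcal H}$.

**Assumption 2.** For all $h$ and $a$, $\|r_h(\cdot,a)\|_{\mathcal H}\le1$.

#### 2.4.1 Discussion/Comparison of Assumptions

Assumption 1 says that the CME over $\mathcal H^\beta$ has operator norm at most $B$. It is Assumption 3 of Talwai et al. (2022), in the form given by their Lemma 3. The case $\beta=1$ is the classical well-specified setting, and $\beta<1$ is the misspecified setting. Since $P_{h,a}1=1$, no model has norm below one.

In RL the distribution of the states changes with the policy, so we define $\mathcal H^\beta$ relative to Lebesgue measure. For $\beta=1$ this choice is immaterial. We assume no transition densities, no mixing, and no bounds on occupancy measures.

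#### 2.4.2 Example: A Switching Surface

Let the state never move, so that $P_{h,a}=I$ and Assumption 1 holds with $\beta=1$. Take two actions with $r_H(x,\pm)=\pm c\sin2\pi x_1$. Then $V_H^*=c|\sin2\pi x_1|$. This function lies outside $\mathcal H$ for the Gaussian kernel and for every $s\ge3/2$, and so does $Q^*_{H-1}(\cdot,a)$. Hence even these dynamics violate optimistic closure and realizability in $\mathcal H$. They have no transition density either.

## 3 TECHNICAL CONTRIBUTIONS

Our main result gives both minimax exponents in every parameter regime.

**Theorem 3.** *For the Sobolev kernel, let*
$$D=\frac{\max\{2p,\,d-p\}}{\kappa^{H-2}},\qquad\rho=\frac{\beta}{\max\{2(\beta+p),\,D\}},\qquad\rho_\infty=\frac{\beta-p}{\max\{2\beta,\,D\}}.$$
*For the Gaussian kernel, let $\rho=\rho_\infty=1/\max\{2,d\}$. Under Assumptions 1 and 2,*
$$n^{1-\rho}\lesssim\mathcal R_n\lessapprox n^{1-\rho},\qquad n^{-\rho_\infty}\lesssim\mathcal E_n\lessapprox n^{-\rho_\infty}.$$
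*The lower bounds hold even if $\nu$ is uniform, only the first transition is unknown, and each $P_{h,a}:\mathcal H\to\mathcal H^\beta$ has rank at most two and Hilbert–Schmidt norm at most $B$.*

The first entry in each denominator gives the *prediction exponent*. For a fixed $f\in\mathcal H$, the function $P_{h,a}f$ can be estimated with exponent $\beta/(2(\beta+p))$ in $L^2$ and $(\beta-p)/(2\beta)$ in the uniform norm. The former is the limit of the exponent of Talwai et al. as their norm weakens to $L^2$.

The second entry is the cost of dynamic programming. The term $d-p$ comes from a kink along a hypersurface. The factor $\kappa^{H-2}$ records that a misspecified embedding loses regularity at every step. For Sobolev kernels with $\beta<1$, the exponents therefore decay geometrically in the horizon.

**Corollary 3.1.** *(i) Let $\beta=1$. For each of our kernels, uniform planning attains the prediction exponent if and only if $d\le2$. Online learning attains it if and only if $d\le2+3p$.*

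*(ii) No positive exponent depending only on $p$, $\beta$, $A$ and $H$ is valid for control.*

Part (i) is read off from the formulas. For (ii), fix $p$, take $s=d/(2p)$ (or the Gaussian kernel if $p=0$), and let $d\to\infty$.

*Remark.* Suppose a CME estimate has accuracy $\varepsilon$ on the unit ball of $\mathcal H$. The usual plug-in argument then bounds the backup error of $V$ by a multiple of $\inf_f\{\|V-f\|_\infty+\varepsilon\|f\|_{\mathcal H}\}$. For $V=|\sin2\pi x_1|$, the proof of Lemma 8 shows that this infimum is at least of order $\varepsilon^{2/(2s-1)}$ when $s\ge3/2$. For the Gaussian kernel it is at least of order $\log^{-1/2}(1/\varepsilon)$. So the upper bounds of Theorem 3 do not follow by inserting an optimal CME rate into that argument.

### 3.1 Proof of Theorem 3

We first define the *multilevel backup* $\hat P_{h,a}V$ from $n$ transitions. Let
$$\mathcal G(b,R)=\{g:\|g\|_\infty\le b,\ \|g\|_{\mathcal H^\beta}\le R\}.$$
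For the layers $f_l$ of $V$, set $b_l=\|f_l\|_\infty$ and $R_l=B\|f_l\|_{\mathcal H}$. Assumption 1 and the Markov property give $P_{h,a}f_l\in\mathcal G(b_l,R_l)$. We regress $f_l(\text{next state})$ on the current state to obtain $\hat g_l\in\mathcal G(b_l,R_l)$. Online we use least squares over this set, and with a simulator we use the estimator of Lemma C.1(b). Finally,
$$\hat P_{h,a}V=\sum_{l=0}^L\hat g_l,\qquad L=\lfloor\log_2\Lambda_n\rfloor.$$
For the Sobolev kernel, $\Lambda_n=n^{\beta/(2p)}$ online and $\Lambda_n=n^{(\beta-p)/(2p)}$ with a simulator. For the Gaussian kernel, $\Lambda_n=n^{1/d}$. Rough layers have small amplitude and hence small regression noise, so they can be resolved at a finer scale.

*Multilevel value iteration* sets $\hat Q_H=r_H$ and
$$\hat V_h=\max_a\hat Q_h(\cdot,a),\qquad\hat Q_h(\cdot,a)=r_h(\cdot,a)+\hat P_{h,a}\hat V_{h+1},$$
with an independent batch of data for each $h<H$. Its residuals are $e_h(\cdot,a)=\hat P_{h,a}\hat V_{h+1}-P_{h,a}\hat V_{h+1}$, and $e_H=0$.

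#### 3.1.1 Bounding the Regularity

**Lemma 4.** *If $V$ is $\theta$-regular and $g_l\in\mathcal G(b_l,R_l)$, then $\sum_{l\le L}g_l$ is $\kappa\theta$-regular, uniformly in $L$ and in the choice of the $g_l$.*

By Lemmas 2 and 4 and backward induction, $\hat Q_h(\cdot,a)$ and $\hat V_h$ are $\theta_0\kappa^{H-h}$-regular for every dataset, with constants independent of $n$. In particular they are uniformly bounded. Every function that is backed up is regular of order
$$\theta_*=\theta_0\kappa^{H-2},$$
and $\theta_*=2p/D$ in the Sobolev case.

#### 3.1.2 Bounding the Backup Error

**Theorem 5.** *Let $V$ be $\theta_*$-regular and independent of the data.*

*(a) Given $n$ independent transitions whose state-action pairs have any common law $\lambda$,*
$$\mathbb E\int\big(\hat P_{h,a}V-P_{h,a}V\big)^2(x)\,\lambda(dx,da)\lessapprox n^{-2\rho}.$$

*(b) Given $n$ independent transitions under action $a$ from uniformly drawn states,*
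$$\mathbb E\|\hat P_{h,a}V-P_{h,a}V\|_\infty\lessapprox n^{-\rho_\infty}.$$

#### 3.1.3 Bounding the Regret

The online algorithm runs in epochs $m=1,2,\dots$. Epoch $m$ has $H-1$ batches of $2^m$ episodes and uses estimates $\hat Q^m$, with $\hat Q^1=0$. Let $\varepsilon_m=2^{-\rho m}$, and define the gaps
$$\Gamma_h^m(x,a)=\max_{a'}\hat Q_h^m(x,a')-\hat Q_h^m(x,a).$$
At the start of each episode, the policy $\pi_m$ draws one tolerance $\tau=\varepsilon_m/U$, with $U$ uniform on $(0,1]$. At every step of that episode it plays uniformly among the actions with gap at most $\tau$. After the epoch, $\hat Q^{m+1}$ is computed by multilevel value iteration, using batch $h$ for step $h$.

For a trajectory, write $\Gamma^m=\sum_h\Gamma_h^m(x_h,a_h)$ and, for $m\geq2$, $\bar e^{\,m}=\sum_h|e_h^m(x_h,a_h)|$. Let $\mathbb E_\pi$ denote expectation over a fresh trajectory of $\pi$, with the estimates held fixed.

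**Lemma 6.** *If the $\hat Q^m$ are uniformly bounded and $\mathbb E\,\mathbb E_{\pi_m}(\bar e^{\,m+1})^2\lessapprox\varepsilon_m^2$, then $\mathbb E\,\mathrm{Reg}(\pi_m)\lessapprox\varepsilon_m$.*

#### 3.1.4 Bounding the Minimax Loss from Below

A *probe* is a pair of continuous functions $(w,\psi)$ such that $w$ is a probability density, $|\psi|\le w$ and $\int\psi=0$. Its *size* is
$$\sup_{\|f\|_{\mathcal H}\le1}\int f\psi=\Big(\sum_\xi\mu_\xi|\hat\psi(\xi)|^2\Big)^{1/2}.$$
This is the distance between the mean embeddings of $w$ and $w+\psi$. A probe of small size may be switched on and off rapidly, as a function of the current state, without violating Assumption 1. This is costly if the value function detects the probe.

**Lemma 7.** *Fix steps $2,\dots,H$ of a model satisfying our assumptions, and a probe of size at most $\delta$ with $v=\int V_2^*\psi>0$. Let the integer $N\ge1$ and $b\in(0,1]$ satisfy $8nb^2\le N^d$.*

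*(a) If $\delta b\,W_\beta(N)\le1$, then $\mathcal R_n\gtrsim nbv$.*

*(b) If $\delta b\,W_\beta(N)\le N^{d/2}$, then $\mathcal E_n\gtrsim bv$.*

**Lemma 8.** *For each $\delta\in(0,1]$, one can choose steps $2,\dots,H$ satisfying our assumptions, and a probe of size at most $\delta$, such that $\int V_2^*\psi\gtrsim\delta^{\theta_*}$ in the Sobolev case and $\int V_2^*\psi\gtrsim\log^{-1/2}(e/\delta)$ in the Gaussian case.*

The upper bounds of Theorem 3 follow from Theorem 5 and Lemma 6, and the lower bounds from Lemmas 7 and 8. Appendix B gives the details.

## 4 DISCUSSION

A bounded conditional mean embedding suffices for control at a polynomial rate with Sobolev and Gaussian kernels, even under misspecification. It does not remove the curse of dimensionality. In particular, for $d\ge3$ the $\tilde O(\sqrt n)$ regret known for the Gaussian kernel under optimistic closure is unattainable once that assumption is dropped. The Hilbert–Schmidt condition does not help, since the upper bounds need only boundedness and the lower bounds have rank two.

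Several questions remain. Our results are sharp in the exponent of $n$ only. The constants and the powers of the logarithm depend on $A$ and $H$, and the regret bound contains a factor $A^H$. The algorithm uses $\beta$ and $B$, and we have not studied the cost of solving its convex subproblems. Continuous actions, discounted problems and domains with boundary are also not covered.

## A Proofs for Section 2.3

In the Gaussian case we will use that for each $\beta>0$ there is an integer $l_0\geq 0$ with
$$T_\beta(2^{l+l_0})\lesssim t_l\qquad(l\ge0).\tag{3}$$
This holds because $t_l=2^{-l}e^{-2\omega d4^l}$.

**Proof of Lemma 1.** *Sobolev case.* Suppose $V$ is $\theta$-regular. For $f\in\mathcal H$ we have $\|\Delta_jf\|_2\lesssim2^{-js}\|f\|_{\mathcal H}$. Hölder's inequality and (2) give
$$\|\Delta_jf_l\|_q\le\|\Delta_jf_l\|_2^\theta\|\Delta_jf_l\|_\infty^{1-\theta}\lesssim(1+l)^C\big(2^{-js}2^{(1-\theta)l}\big)^\theta2^{-\theta(1-\theta)l}=(1+l)^C2^{-\sigma j}.$$
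Sum over $l\le\lceil js\rceil$ and use $\|V-F_{\lceil js\rceil}\|_\infty\lessapprox2^{-\sigma j}$. This gives $\|\Delta_jV\|_q\lessapprox2^{-\sigma j}$.

Conversely, suppose $V_j=\Delta_jV$ satisfies this bound. We use the thresholding argument familiar from nonlinear approximation. Given $l$, let $\varepsilon=2^{-\theta l}$, $J=\lceil l/(s-d/2)\rceil$ and
$$f=\sum_{j\le J}S_{j+1}\big(V_j\mathbf 1\{|V_j|>\varepsilon\}\big).$$
Nikolskii's inequality gives $\|V_j\|_\infty\lessapprox2^{-j\theta(s-d/2)}$. Since $S_{j+1}V_j=V_j$,
$$\|V-f\|_\infty\le3^d(J+1)\varepsilon+\sum_{j>J}\|V_j\|_\infty\lessapprox\varepsilon.$$
As $q\ge2$, we have $\|V_j\mathbf 1\{|V_j|>\varepsilon\}\|_2\le\varepsilon^{1-q/2}\|V_j\|_q^{q/2}$. Using (1) and $\sigma q/2=s$,
$$\|f\|_{\mathcal H}\lesssim\sum_{j\le J}2^{js}\varepsilon^{1-q/2}\|V_j\|_q^{q/2}\lessapprox\varepsilon^{1-1/\theta}=2^l\varepsilon.$$
Hence $K_l(V)\lessapprox\varepsilon$.

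*Gaussian case.* If $V$ is $1$-regular, then (1) and (3) give $\|V-\Pi_{2^{l+l_0}}F_l\|_\infty\lesssim K_l(V)\lessapprox2^{-l}$. The operator $\Delta_{l+l_0+1}$ annihilates this polynomial, which proves the bound for $j>l_0$. For $j\le l_0$, use $\|V\|_\infty\lesssim1$. Conversely, $f=S_lV$ satisfies $\|V-f\|_\infty\lessapprox2^{-l}$, and $t_l\|f\|_{\mathcal H}\lesssim2^{-l}$ by (1). ∎

**Proof of Lemma 2.** Since $2\max\{U,V\}=U+V+|U-V|$, it suffices to show that $|V|$ is $\theta$-regular whenever $V$ is. Take $q,\sigma$ from Lemma 1. The condition $\theta\le\theta_0$ gives $\sigma\le1+1/q$. Write $V_j=\Delta_jV$ and $u=S_JV$, and let $\delta^2_{i,t}$ be the second difference with step $t\in(0,1]$ in coordinate $i$. We claim that
$$\big\|\delta^2_{i,t}|u|\big\|_q\lesssim t^{1+1/q}\sum_{j\le J}2^{j(1+1/q)}\|V_j\|_q.\tag{4}$$

Assume (4). By Lemma 1 and $\sigma\le1+1/q$, its right side is $\lessapprox2^{-\sigma J}$ for $t\le2^{-J}$. Jackson's inequality gives a polynomial $g$ of degree $2^J$ with $\||u|-g\|_q\lessapprox2^{-\sigma J}$. Also $\||V|-|u|\|_q\le\|V-u\|_q\lessapprox2^{-\sigma J}$. Since $\Delta_{J+1}g=0$, we get $\|\Delta_{J+1}|V|\|_q\lessapprox2^{-\sigma J}$. The term $\Delta_0|V|$ is bounded, so Lemma 1 shows that $|V|$ is $\theta$-regular.

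It remains to prove (4). For $q=\infty$, Bernstein's inequality bounds the Lipschitz constant of $u$, and hence of $|u|$, by $C\sum_{j\le J}2^j\|V_j\|_\infty$. For $q<\infty$ we use $q$-variation, as in Bourdaud et al. (2006). For a $1$-periodic function $g$ on $\mathbb R$, define the seminorm
$$[g]_q=\sup_{x_0<\dots<x_m=x_0+1}\Big(\sum_r|g(x_{r+1})-g(x_r)|^q\Big)^{1/q}.$$
We need three facts.

*(i) For smooth $g$, $[g]_q^q\le2^{q-1}q\int_0^1|g|^{q-1}|g'|$.* Indeed, $|y-z|^q\le2^{q-1}\big|y|y|^{q-1}-z|z|^{q-1}\big|$ for real $y,z$. So $[g]_q^q$ is at most $2^{q-1}$ times the total variation of $g|g|^{q-1}$.

*(ii) For smooth $g$, $[\operatorname{sgn}(g)g']_q\lesssim[g']_q$, where $\operatorname{sgn}0=1$.* Fix a partition. On an interval whose endpoints have the same $\operatorname{sgn}g$, the increment has the same modulus as that of $g'$. The remaining intervals are even in number and alternate between upward and downward crossings. Pair the first with the second, the third with the fourth, and so on. The convex hulls $I$ of the pairs do not overlap. By the mean value theorem, $g'$ takes both signs on each $I$, so $|g'|\le\operatorname{osc}_Ig'$ there. The crossing intervals thus contribute at most $2^{q+1}\sum_I(\operatorname{osc}_Ig')^q\le2^{q+1}[g']_q^q$.

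*(iii) For measurable $g$ and $0<t\le1$, $\int_0^1|g(x+t)-g(x)|^qdx\le2t[g]_q^q$.* The left side is at most
$$\int_0^t\sum_{r=0}^{\lceil1/t\rceil-1}|g(x+(r+1)t)-g(x+rt)|^q\,dx.$$
The last summand is at most $[g]_q^q$, and so is the sum of the others.

Now restrict $u$ to a line in direction $i$. There $|u|$ is Lipschitz, with derivative $\tilde u=\operatorname{sgn}(u)\partial_iu$ almost everywhere, and
$$\delta^2_{i,t}|u|(x)=\int_0^t\big(\tilde u(x+y)-\tilde u(x+y-t)\big)\,dy.$$
By (iii) and (ii), its $L^q$ norm on the line is $\lesssim t^{1+1/q}[\partial_iu]_q\le t^{1+1/q}\sum_{j\le J}[\partial_iV_j]_q$. Take the $L^q$ norm in the other coordinates $x'$. By (i) and the inequalities of Hölder and Bernstein,
$$\int[\partial_iV_j]_q^q\,dx'\lesssim\|\partial_iV_j\|_q^{q-1}\|\partial_i^2V_j\|_q\lesssim2^{j(q+1)}\|V_j\|_q^q.$$
Minkowski's inequality now gives (4). ∎

## B Proof of Theorem 3

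**Proof of Lemma 4.** Set $g_l=0$ for $l>L$, and write $G=\sum_lg_l$ and $G_m=\sum_{l\le m}g_l$. The sequence $2^{-\theta l}/t_l$ is nondecreasing, so (2) gives
$$\|G-G_m\|_\infty+t_m\|G_m\|_{\mathcal H^\beta}\lessapprox2^{-\theta m}.\tag{5}$$
If $\beta\ge1$, then $\|G_m\|_{\mathcal H}\le\|G_m\|_{\mathcal H^\beta}$ and we are done. Let $\beta<1$.

In the Gaussian case, (1), (3) and (5) give $\|G-\Pi_{2^{m+l_0}}G_m\|_\infty\lessapprox2^{-m}$. Also $\|G\|_\infty\lesssim1$. Hence $\|\Delta_jG\|_\infty\lessapprox2^{-j}$, and Lemma 1 applies.

In the Sobolev case, $\kappa=(\beta s-d/2)/(s-d/2)$. Given $i\ge0$, take $m=\lceil\kappa i\rceil$ and $N=\lceil2^{i/(s-d/2)}\rceil$. Both $N^{d/2-\beta s}$ and $2^{-i}N^{s-\beta s}$ are $\lesssim2^{-m}$. Moreover $\|\Pi_NG_m\|_{\mathcal H}\lesssim N^{s-\beta s}\|G_m\|_{\mathcal H^\beta}$. Testing $K_i(G)$ with $\Pi_NG_m$ and using (1) and (5), we obtain
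$$K_i(G)\lesssim\|G-G_m\|_\infty+2^{-m}\|G_m\|_{\mathcal H^\beta}\lessapprox2^{-\kappa\theta i}.\qquad∎$$

**Proof of Theorem 5.** Write $P=P_{h,a}$ and $\theta=\theta_*$. Then
$$\hat PV-PV=\sum_{l\le L}(\hat g_l-Pf_l)-P(V-F_L).$$
By (2), the last term is uniformly $\lessapprox\Lambda_n^{-\theta}$. Let $E_l$ be the error of $\hat g_l$: the root mean square error in (a), and the expected uniform error in (b). We bound it by Lemma C.1. In (a) we treat each action separately, sending transitions with other actions to the dummy point of that lemma. By (2), $b_l\lessapprox2^{-\theta l}$ and $R_l\lessapprox2^{-\theta l}/t_l$.

*Sobolev kernel, (a).* Lemma C.1(a) and the inequality $2yz\le y^2+z^2$ give
$$E_l\lessapprox2^{-\theta l}\big(\sqrt{N^d/n}+2^lN^{-\beta s}\big).$$
With $N=\lceil(4^ln)^{1/(2\beta s+d)}\rceil$, this yields
$$E_l\lessapprox2^{-\theta l}\,2^{lp/(\beta+p)}\,n^{-\beta/(2(\beta+p))}.$$

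*Sobolev kernel, (b).* Lemma C.1(b) gives $E_l\lessapprox2^{-\theta l}\big(\sqrt{N^d/n}+2^lN^{d/2-\beta s}\big)$. With a power of two $N\asymp(4^ln)^{1/(2\beta s)}$, this yields
$$E_l\lessapprox2^{-\theta l}\,2^{lp/\beta}\,n^{-(\beta-p)/(2\beta)}.$$

*Gaussian kernel.* Choose a power of two $N\asymp2^l+\log(en)$ with $T_\beta(N)\le t_l/\sqrt n$. Both parts of Lemma C.1 give $E_l\lessapprox2^{-l}2^{ld/2}n^{-1/2}$.

In every case the bound is geometric in $l$. At $2^l=1$ it equals the prediction rate, and at $2^l=\Lambda_n$ it equals $\Lambda_n^{-\theta}$. There are $O(\log(en))$ layers, so the total error is $\lessapprox$ the larger of these two values. Finally, $\Lambda_n^{-\theta}$ equals $n^{-\beta/D}$, $n^{-(\beta-p)/D}$ and $n^{-1/d}$ in the three cases. ∎

**Proof of Lemma 6.** For any output of value iteration, with gaps $\Gamma_h$,
$$\hat V_h(x)=\Gamma_h(x,a)+e_h(x,a)+r_h(x,a)+P_{h,a}\hat V_{h+1}(x),$$
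where the last term is absent for $h=H$. Summing along a trajectory gives, for every policy $\pi$,
$$\int(\hat V_1-V_1^\pi)\,d\nu=\mathbb E_\pi\sum_h(\Gamma_h+e_h)(x_h,a_h).\tag{6}$$

The law of a trajectory has a density with respect to $\nu(dx_1)\prod_hP_{h,a_h}(x_h,dx_{h+1})$ and counting measure on the actions. This density is at most $1$ for every policy. Under $\pi_m$, all actions of a trajectory are allowed when $\tau\ge\Gamma^m$. So under $\pi_m$ the density is at least
$$A^{-H}\,\mathbb P(\tau\ge\Gamma^m)\ge A^{-H}\frac{\varepsilon_m}{\varepsilon_m+\Gamma^m}.$$
Combine this with the pointwise inequality
$$\bar e^{\,m+1}\le\frac{\varepsilon_m+\Gamma^m}8+\frac{2(\bar e^{\,m+1})^2}{\varepsilon_m+\Gamma^m}.$$
We obtain, for all $\pi$ simultaneously,
$$\mathbb E_\pi\bar e^{\,m+1}\le\tfrac18\mathbb E_\pi\Gamma^m+Z_m,\qquad Z_m=\varepsilon_m+\frac{2A^H}{\varepsilon_m}\mathbb E_{\pi_m}(\bar e^{\,m+1})^2.\tag{7}$$

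Define $Y_1=0$ and $Y_{m+1}=Y_m/4+2Z_m$. We prove by induction that $\mathbb E_\pi\Gamma^m\le2\,\mathrm{Reg}(\pi)+Y_m$ for all $\pi$. This holds for $m=1$, since $\Gamma^1=0$. Assume it for $m$, and put $\gamma=\int(\hat V_1^{m+1}-V_1^*)\,d\nu$. By (6) and (7),
$$\big|\mathbb E_\pi\Gamma^{m+1}-\mathrm{Reg}(\pi)-\gamma\big|\le\tfrac14\mathrm{Reg}(\pi)+\tfrac12Y_{m+1}.$$
Taking $\pi$ greedy for $\hat Q^{m+1}$ shows $\gamma\le Y_{m+1}/2$. Taking $\pi$ optimal shows $\gamma\ge-Y_{m+1}/2$. Therefore
$$\big|\mathbb E_\pi\Gamma^{m+1}-\mathrm{Reg}(\pi)\big|\le\tfrac14\mathrm{Reg}(\pi)+Y_{m+1},\tag{8}$$
which completes the induction.

By hypothesis $\mathbb EZ_m\lessapprox\varepsilon_m$. Since $\varepsilon_m/\varepsilon_{m+1}=2^\rho<4$, the recursion gives $\mathbb EY_m\lessapprox\varepsilon_m$. The gaps are bounded by some $C\ge1$, so
$$\mathbb E_{\pi_m}\Gamma^m\le H\,\mathbb E\min\{\tau,C\}\le H\varepsilon_m\big(1+\log(C/\varepsilon_m)\big).$$
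For $m\ge2$, (8) gives $\mathrm{Reg}(\pi_m)\le\frac43(\mathbb E_{\pi_m}\Gamma^m+Y_m)$, and the result follows. For $m=1$ it holds because rewards are bounded. ∎

**Proof of Lemma 7.** Fix $\eta\in(0,1)$ with $1+\eta(\sqrt{k(0,0)}+1)\le B$. For $g$ with $|g|\le1$ and $\delta\|g\|_{\mathcal H^\beta}\le1$, define the Markov kernel
$$P^g(x,dy)=\big(1-\eta+\eta w(y)+\tfrac\eta2g(x)\psi(y)\big)\,dy.\tag{9}$$
As a map $\mathcal H\to\mathcal H^\beta$, it is the sum of two operators of rank at most one. Their norms are at most $1-\eta+\eta\sqrt{k(0,0)}$ and $\eta/2$. So its Hilbert–Schmidt norm is at most $B$. Its density is at least $\eta w/2$, and $|\psi|\le w$. Bounding relative entropy by the $\chi^2$ divergence therefore gives
$$\mathrm{KL}\big(P^g(x,\cdot)\,\|\,P^{g'}(x,\cdot)\big)\le(g(x)-g'(x))^2.\tag{10}$$

Label two actions $\pm$ and let the others copy $+$. Set $r_1=0$ and $P_{1,\pm}=P^{\pm g}$. Then $Q_1^*(x,\pm)=\text{const}\pm\frac\eta2vg(x)$. Choosing the wrong sign at $x$ thus costs at least $\eta v|g(x)|$. We use the bump $\varphi_N$, the grid $\mathcal Z_N$ and the cubes $I_z$ of Lemma D.2.

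(a) Let $\nu$ be uniform. For signs $\chi\in\{\pm1\}^{\mathcal Z_N}$, take $g=b\sum_z\chi_z\varphi_N(\cdot-z)$. Then $|g|\le b$, and $\delta\|g\|_{\mathcal H^\beta}\le1$ by (1). On $I_z$ we have $\chi_zg\ge b/2$.

By (10) and the chain rule, flipping one sign changes the law of the whole history by relative entropy at most $4nb^2\int\varphi_N^2\le4nb^2N^{-d}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each initial state is independent of the past. Hence, for uniformly random $\chi$, an episode that starts in $I_z$ begins with the wrong sign with probability at least $1/4$. The cubes are disjoint and have total volume at least $c$. So every episode has expected regret $\gtrsim bv$.

(b) The functions $g=\pm b\varphi_N(\cdot-z)$ are admissible by (1), since $\|\varphi_N\|_2\le N^{-d/2}$. Run the learner on the model $g=0$, and let $x^{(i)}$ be its queries at step 1. Since $\sum_z\varphi_N(x-z)^2\le1$, some $z$ satisfies
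$$b^2\,\mathbb E\sum_i\varphi_N(x^{(i)}-z)^2\le nb^2N^{-d}\le1/8.$$
By (10) and Pinsker's inequality, both models $\pm b\varphi_N(\cdot-z)$ are within total variation $1/4$ of the model $g=0$. They are therefore within $1/2$ of each other. Under one of them, the returned policy chooses the wrong sign at $z$ with probability at least $1/4$, at cost $\eta vb$. ∎

**Proof of Lemma 8.** Rewards not specified below are zero, and transitions not specified are uniform. The constant in each reward is small enough for Assumption 2.

*Step 1: a final decision.* Let $h_0=2$ if $\kappa=1$, and $h_0=H$ otherwise.

In the Sobolev case with $s\le3/2$, take $r_{h_0}(x,a)=c\cos2\pi x_1$, $w=1$ and $\psi=\delta\cos2\pi x_1$. The size is at most $\delta$, and $\int V^*_{h_0}\psi\gtrsim\delta=\delta^{\theta_0}$.

In all other cases, take $r_{h_0}(x,\pm)=\pm c\sin2\pi x_1$, with the other actions copying $+$. Then $V^*_{h_0}=c|\sin2\pi x_1|$. With the Fejér kernel $\Phi_M$ of Lemma D.2, set
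$$w(x)=\Phi_M(2x_1),\qquad\psi(x)=-w(x)\cos8\pi Mx_1.$$
The Fourier coefficients of $-\psi$ are nonnegative and sum to $-\psi(0)=M$. They are supported on the frequencies $(2m,0,\dots,0)$ with $M<|m|<3M$, so $\int\psi=0$. At such a frequency, $|\sin2\pi x_1|$ has coefficient $-2/(\pi(4m^2-1))$. Hence
$$\int|\sin2\pi x_1|\,\psi\ge\frac1{18\pi M}.$$
Since $\|\psi\|_2^2\le M$, the size is at most $M^{1/2-s}$ in the Sobolev case and $\sqrt Me^{-2\omega M^2}$ in the Gaussian case. It is at most $\delta$ for $M=\lceil\delta^{-\theta_0}\rceil$ and $M=\lceil C\log^{1/2}(e/\delta)\rceil$, respectively.

This proves the lemma when $\kappa=1$. It also proves the remark in Section 3, because $\int V\psi\le\|V-f\|_\infty+\delta\|f\|_{\mathcal H}$ for every $f\in\mathcal H$.

*Step 2: moving one step back.* Let $\kappa<1$. Suppose that for every $\delta'\in(0,1]$ we can choose steps $h+1,\dots,H$ and a probe of size at most $\delta'$ whose integral against $V^*_{h+1}$ is $v'\gtrsim(\delta')^\theta$. Given $\delta$, put
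$$N=\lceil\delta^{-1/(s-d/2)}\rceil,\qquad\delta'=cN^{d/2-\beta s}\gtrsim\delta^\kappa.$$
For small $c$, (1) gives $\delta'\|\varphi_{6N}\|_{\mathcal H^\beta}\le1$. At step $h$, give every action the kernel (9) built from this probe and $g=\varphi_{6N}$. Then $V_h^*=\text{const}+\frac\eta2v'\varphi_{6N}$.

Take the new probe $w=N^d\varphi_N$ and $\psi=w\cos4\pi Nx_1$. The coefficients of $\psi$ are nonnegative and sum to $N^d$. They are supported where $N<|\xi_1|<3N$ and $|\xi|_\infty<3N$. On this set $\hat\varphi_{6N}\ge(12N)^{-d}$. Hence $\int\psi=0$ and
$$\int V_h^*\psi\ge\tfrac\eta212^{-d}v'\gtrsim\delta^{\kappa\theta}.$$
The size is at most $N^{-s}\|w\|_2\le N^{d/2-s}\le\delta$. Applying this step $H-2$ times proves the lemma. ∎

**Proof of Theorem 3.** *Upper bounds.* Online, condition on the epochs before $m$ and on the batches of epoch $m$ with index above $h$. Then $\hat V_{h+1}^{m+1}$ is fixed and $\theta_*$-regular. Batch $h$ consists of $2^m$ independent episodes of $\pi_m$. So Theorem 5(a), summed over $h$, verifies the hypothesis of Lemma 6. Summing over epochs gives
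$$\mathcal R_n\lessapprox\sum_{m\le1+\log_2n}2^{m(1-\rho)}\lesssim n^{1-\rho}.$$

With a simulator, we may assume $n\ge(H-1)A$. Divide the queries equally among the pairs $(h,a)$, draw the states uniformly, and return the greedy policy. Apply (6) with $\nu$ a point mass, once to the greedy policy and once to an optimal policy. This gives $\|V_1^*-V_1^{\hat\pi}\|_\infty\le2\sum_h\|e_h\|_\infty$. Theorem 5(b) yields $\mathcal E_n\lessapprox n^{-\rho_\infty}$.

*Lower bounds.* First take $r_2=c\cos2\pi x_1$, with zero rewards and uniform transitions afterwards. The probe $(1,\cos2\pi x_1)$ has size at most $1$ and $v\gtrsim1$. Apply Lemma 7 with the following choices.

* Sobolev, (a): $N=\lceil n^{1/(2\beta s+d)}\rceil$ and $b=cN^{-\beta s}$. This gives $\mathcal R_n/n\gtrsim n^{-\beta/(2(\beta+p))}$.
* Sobolev, (b): $N=\lceil n^{1/(2\beta s)}\rceil$ and $b=cN^{d/2-\beta s}$. This gives $\mathcal E_n\gtrsim n^{-(\beta-p)/(2\beta)}$.
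* Gaussian: $N=1$ and $b=cn^{-1/2}$. This gives $\min\{\mathcal R_n/n,\mathcal E_n\}\gtrsim n^{-1/2}$.

Next take $b=1$ and $N=\lceil(8n)^{1/d}\rceil$, and use the model and probe of Lemma 8.

* Sobolev, (a): $\delta=cN^{-\beta s}\asymp n^{-\beta/(2p)}$. This gives $\mathcal R_n/n\gtrsim\delta^{\theta_*}\asymp n^{-\beta/D}$.
* Sobolev, (b): $\delta=cN^{d/2-\beta s}\asymp n^{-(\beta-p)/(2p)}$. This gives $\mathcal E_n\gtrsim n^{-(\beta-p)/D}$.
* Gaussian: $\delta=e^{-\beta\omega dN^2/2}$. This gives $\min\{\mathcal R_n/n,\mathcal E_n\}\gtrsim1/N\asymp n^{-1/d}$.

In each case the larger of the two bounds is the stated one. Every transition used is uniform or of the form (9), and only step 1 varies within a family. This proves the last assertion of the theorem. ∎

## C Concentration Bounds

**Lemma C.1.** *Let $(X_i,Z_i)_{i\le n}$ be i.i.d., with $|Z_i|\le b$ and $\mathbb E[Z_i|X_i]=g(X_i)$ for some $g\in\mathcal G=\mathcal G(b,R)$. We allow $X_i$ to equal a dummy point, at which all functions, the kernel and $Z_i$ vanish.*

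*(a) For any law $P_X$ of $X_i$, a least-squares estimator $\hat g$ over $\mathcal G$ satisfies, for all integers $N\ge1$,*
$$\mathbb E\|\hat g-g\|^2_{L^2(P_X)}\lesssim\frac{b^2N^d}n+\frac{bR\,T_\beta(N)}{\sqrt n}.$$

*(b) If $P_X$ is uniform, there is an estimator $\hat g\in\mathcal G$ such that, for all powers of two $N$,*
$$\mathbb E\|\hat g-g\|_\infty\lesssim b\log(en)\sqrt{N^d/n}+R\,T_\beta(N).$$

**Proof.** We may assume $b,R>0$.

(a) We use offset Rademacher averages (Liang et al., 2015). Let $\mathbb P_n$ be the empirical mean, and let $u$ range over $\mathcal G-g$, so that $|u|\le2b$ and $\|u\|_{\mathcal H^\beta}\le2R$. Let $G$ be the Gram matrix of $k^\beta$ at the $X_i$. For $\zeta\in\mathbb R^n$ and $\lambda>0$, subtract $\lambda\|u\|^2_{\mathcal H^\beta}$ and maximize over all of $\mathcal H^\beta$ to get
$$\sup_u\sum_i\big(2\zeta_iu(X_i)-u(X_i)^2\big)\le4\lambda R^2+\zeta^\top G(G+\lambda)^{-1}\zeta.$$
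Splitting $k^\beta$ at degree $N$ writes $G$ as a sum of two positive semidefinite matrices. One has rank at most $(2N+1)^d$, and the other has trace at most $nT_\beta(N)^2$. By Weyl's inequality,
$$\operatorname{tr}G(G+\lambda)^{-1}\le(2N+1)^d+nT_\beta(N)^2/\lambda.$$
Suppose that, given the $X_i$, the $\zeta_i$ are independent, centered and bounded by $6b$. Choosing $\lambda=b\sqrt n\,T_\beta(N)/R$ gives
$$\mathbb E\sup_u\mathbb P_n(2\zeta u-u^2)\lesssim\frac{b^2N^d}n+\frac{bR\,T_\beta(N)}{\sqrt n}.\tag{11}$$

Let $\hat u=\hat g-g$. Optimality gives $\mathbb P_n\hat u^2\le2\mathbb P_n[(Z-g)\hat u]$, and hence $\mathbb P_n\hat u^2\le\mathbb P_n[4(Z-g)\hat u-\hat u^2]$. So (11) with $\zeta_i=2(Z_i-g(X_i))$ bounds $\mathbb E\,\mathbb P_n\hat u^2$.

For an independent copy $\mathbb P_n'$ of $\mathbb P_n$, write $\mathbb P_n'-2\mathbb P_n=\frac32(\mathbb P_n'-\mathbb P_n)-\frac12(\mathbb P_n'+\mathbb P_n)$. Symmetrizing with Rademacher signs $\epsilon_i$ and then applying Lemma D.3, we find
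$$\mathbb E\sup_u\big(P_Xu^2-2\mathbb P_nu^2\big)\le\mathbb E\sup_u\mathbb P_n(3\epsilon u^2-u^2)\le\mathbb E\sup_u\mathbb P_n(12b\epsilon u-u^2).$$
This is bounded by (11) with $\zeta_i=6b\epsilon_i$. Adding twice the bound on $\mathbb E\,\mathbb P_n\hat u^2$ proves (a).

(b) Choose $N=2^j$ to minimize the claimed bound. If $N^d>n$, any element of $\mathcal G$ will do, since its error is at most $2b$. Otherwise, let $\Psi$ be the convolution kernel of $S_j$, and put
$$\tilde g(x)=\frac1n\sum_iZ_i\Psi(x-X_i).$$
Its mean is $S_jg$, and $\|S_jg-g\|_\infty\le(1+3^d)R\,T_\beta(N)$ by (1).

The polynomial $\tilde g-S_jg$ has degree $2N$. By Bernstein's inequality for polynomials, its supremum norm is at most twice its maximum modulus on a fixed grid of $CN^d$ points. At each point, the summands are bounded by $CbN^d$ and have variance at most $Cb^2N^d$. Bernstein's concentration inequality and a union bound give
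$$\mathbb E\|\tilde g-S_jg\|_\infty\lesssim b\sqrt{\frac{N^d\log(en)}n}+\frac{bN^d\log(en)}n\lesssim b\log(en)\sqrt{\frac{N^d}n}.$$
Let $\hat g$ be a point of the compact set $\mathcal G$ nearest to $\tilde g$ in the uniform norm. Then $\|\hat g-g\|_\infty\le2\|\tilde g-g\|_\infty$. ∎

## D Auxiliary Results

The following inequalities are classical. See DeVore and Lorentz (1993, Chapters 4 and 7) for $d=1$. The general case follows one coordinate at a time.

**Lemma D.1.** *Let $1\le q\le\infty$ and $N\ge1$. A polynomial $g$ of degree $N$ satisfies $\|\partial_ig\|_q\le2\pi N\|g\|_q$ (Bernstein) and $\|g\|_\infty\lesssim N^{d/q}\|g\|_q$ (Nikolskii). For every continuous $f$ there is a polynomial $g$ of degree $N$ with*
$$\|f-g\|_q\lesssim\sum_{i=1}^d\sup_{0<t\le1/N}\|\delta^2_{i,t}f\|_q\qquad\text{(Jackson)}.$$

**Lemma D.2.** *Let $\Phi_N(t)=\sum_{|m|<N}(1-|m|/N)e^{2\pi imt}$, $\varphi_N(x)=N^{-d}\prod_i\Phi_N(x_i)$ and $\mathcal Z_N=(N^{-1}\mathbb Z/\mathbb Z)^d$. Then*
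$$0\le\varphi_N\le\varphi_N(0)=1,\qquad\int\varphi_N=N^{-d},\qquad\sum_{z\in\mathcal Z_N}\varphi_N(\cdot-z)=1.$$
*For small $c$, the cubes $I_z=\{|x-z|_\infty\le c/N\}$ are disjoint, and $\varphi_N(\cdot-z)\ge3/4$ on $I_z$.*

**Proof.** The Fejér kernel is nonnegative, has integral $1$, and attains its maximum $N$ at zero. Summing over $\mathcal Z_N$ annihilates every nonzero frequency with $|\xi|_\infty<N$. The last assertion follows from Bernstein's inequality. ∎

**Lemma D.3** (Meir and Zhang, 2003). *Let $\mathcal U\subset[-M,M]^n$, let $F:\mathcal U\to\mathbb R$ be bounded, and let $\phi$ be $\ell$-Lipschitz on $[-M,M]$. For independent Rademacher signs $\epsilon_i$,*
$$\mathbb E\sup_{u\in\mathcal U}\Big\{F(u)+\sum_i\epsilon_i\phi(u_i)\Big\}\le\mathbb E\sup_{u\in\mathcal U}\Big\{F(u)+\ell\sum_i\epsilon_iu_i\Big\}.$$
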